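\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\Eb}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Real}{\mathbb R}
\newcommand{\Qc}{\mathcal Q}
\newcommand{\Vc}{\mathcal V}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Jc}{\mathcal J}
\newcommand{\El}{\underline{\mathcal E}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\topk}[1]{\Vert#1\Vert_{(k),2}}
\allowdisplaybreaks

\title{Best-Case Maximal Inequalities for Heavy-tailed Random Vectors with Weakly Correlated Coordinates}
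\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how far the worst-case maximal inequalities of \citet{Chang} can be improved for an individual distribution. We study the expected top-$k$ Euclidean norm of an average of independent centered vectors in $\Real^p$ whose coordinates have a common variance and whose covariance has effective rank at least $p/d$. We prove a lower bound for every such distribution and match it by vectors with one shared magnitude and random signs. Under a $q$th envelope moment bound with $q>2$, or a sub-Weibull envelope bound, this gives the smallest possible value up to a factor $1+o(1)$ as $p/\max\{k,d\}\to\infty$, uniformly in the sample size and the scale parameters. For $q\ge4$ the value is given by the inverse binary entropy function, and this formula fails for $2<q<4$. The marginal sub-Weibull class is solved when, in addition, the ratio of the Orlicz bound to the standard deviation diverges.
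\end{abstract}

\section{Introduction}
Upper bounds for the large coordinates of a sum of independent random vectors are known to be sharp over several classes of distributions. \citet{BK} asked for the largest expected maximum compatible with a variance bound and an envelope moment. \citet{Chang} answered this up to universal constants over a wide range of parameters, and also treated sub-Weibull classes. The lower bounds in these papers concern specially built distributions, as do the sharp Rademacher constants of \citet{ChangNote}. Lower bounds for general distributions come from two other sources. Sudakov-type minorations \citep{Talagrand,Latala,Pham} leave a multiplicative constant undetermined. High-dimensional central limit theorems \citep{CCK} identify the constant, but only where it is the Gaussian one.

We work with the functional studied by \citet{Chang}, namely $\Eb\topk{\bar X}$, where
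\begin{equation*}
\bar X=\frac1n\sum_{i=1}^nX_i,\qquad
\topk{v}=\max_{J\subseteq[p],\,|J|\le k}\Big(\sum_{j\in J}v(j)^2\Big)^{1/2},
\end{equation*}
and we minimize it over a class of distributions. The minimum is a limit on every refinement of the worst-case inequality: no further assumption on the distribution can yield a smaller upper bound.

Here is a special case of the answer. Suppose that the coordinates are uncorrelated with variance $\sigma^2$ and that $\Eb\norm{X_i}_\infty^q\le B^q$, where $q\ge4$ and $B\ge\sigma$. As $p/k\to\infty$, uniformly in $n,\sigma,B$,
\begin{equation}\label{eq:headline}
\inf\Eb\topk{\bar X}=(1+o(1))\sqrt k\,\frac{\sigma^2}{\tau}\,
\Theta\left(\frac{\tau^2\log(2p/k)}{n\sigma^2}\right),
\qquad \tau=\Big(\frac{B^q}{\sigma^2}\Big)^{1/(q-2)}.
\end{equation}
Here $\Theta(y)=I^{-1}(y\wedge\log2)\in[0,1]$, and
\begin{equation}\label{eq:I}
I(z)=\frac{1+z}2\log(1+z)+\frac{1-z}2\log(1-z)=\sum_{r\ge1}\frac{z^{2r}}{2r(2r-1)},\qquad |z|\le1.
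\end{equation}
The formula has the Gaussian value $\sigma\sqrt{2k\log(2p/k)/n}$ only when the argument of $\Theta$ tends to zero. Once that argument reaches $\log2$, the formula no longer depends on $n$ or $p$. No symmetry is assumed, and the summands need not be identically distributed.

\section{Lower bounds for a given envelope law}\label{sec:general}
A lower bound requires that the coordinates be neither degenerate nor copies of one another. For $\sigma>0$ and $d\in[p]$, let $\Qc_{n,p}(\sigma,d)$ consist of the product measures $P^n=P_1\otimes\cdots\otimes P_n$ for which $X_i\sim P_i$ is centered and $\Sigma=n^{-1}\sum_i\Eb X_iX_i^\top$ satisfies
\begin{equation*}
\Sigma_{jj}=\sigma^2\quad(j\in[p]),\qquad \sum_{j,l=1}^p\Sigma_{jl}^2\le dp\sigma^4.
\end{equation*}
The last condition says that the effective rank $(\operatorname{tr}\Sigma)^2/\operatorname{tr}\Sigma^2$ is at least $p/d$. The choice $d=1$ gives uncorrelated coordinates, and $d=p$ allows any correlation. Throughout, $k\in[p]$ and
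\begin{equation*}
L=\log\frac{2p}{k\vee d},\qquad x=\frac Ln .
\end{equation*}
We write $L_0$ for a sufficiently large universal constant, and $\eps_L=30\sqrt{(\log L)/L}$ for $L\ge L_0$. These constants have not been optimized.

For a nonnegative random variable $R$ with $\Eb R^2=\sigma^2$, define
\begin{equation*}
\Vc(R,x)=\inf_{\lambda>0}\frac{x+\Eb\log\cosh(\lambda R)}{\lambda}.
\end{equation*}
Since $I$ is the Legendre transform of $\log\cosh$, and $z^2/2\le I(z)\le z^2$,
\begin{equation}\label{eq:theta}
\inf_{z>0}\frac{y+\log\cosh z}{z}=\Theta(y),\qquad 1\wedge\sqrt y\le\Theta(y)\le1\wedge\sqrt{2y}.
\end{equation}
In particular, for $b\ge\sigma$, let $R_b$ equal $b$ with probability $\sigma^2/b^2$ and zero otherwise. Then
\begin{equation}\label{eq:twopoint}
\Vc(R_b,x)=\frac{\sigma^2}{b}\,\Theta\Big(\frac{b^2x}{\sigma^2}\Big).
\end{equation}

Given $P^n\in\Qc_{n,p}(\sigma,d)$, let the law of $M$ be the average of the laws of $\norm{X_i}_\infty$. Write $M=m(U)$, with $U$ uniform on $(0,1)$ and $m$ nonincreasing. Since $\sigma^2\le\Eb M^2\le p\sigma^2$, there is $\eta\in(0,1]$ with $\int_0^\eta m(u)^2du=\sigma^2$. We call
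\begin{equation*}
R=m(U)\one\{U<\eta\}
\end{equation*}
the \emph{upper part of the envelope}. It satisfies $R\le M$ and $\Eb R^2=\sigma^2$.

\begin{theorem}\label{thm:main}
Let $n\ge1$ and $L\ge L_0$. For every $P^n\in\Qc_{n,p}(\sigma,d)$, with $R$ the upper part of its envelope,
\begin{equation*}
\Eb\topk{\bar X}\ge\sqrt k\left\{(1-2\eps_L)\,\Vc(R,x)-\frac{\sigma}{L\sqrt n}\right\}.
\end{equation*}
\end{theorem}

The main term cannot be improved for any $R$.

\begin{proposition}\label{prop:example}
Let $n\ge1$ and $k,d\in[p]$, and let $R\ge0$ satisfy $\Eb R^2=\sigma^2$. There is an iid law in $\Qc_{n,p}(\sigma,d)$ for which $\norm{X_i}_\infty$ is distributed as $R$ and
\begin{equation*}
\Eb\topk{\bar X}\le(1+1/L)\sqrt k\,\Vc(R,x).
\end{equation*}
\end{proposition}

For $d\le k$ the example is $X(j)=R\xi_j$, with independent Rademacher signs $\xi_j$. For $d>k$ each sign is repeated at most $d$ times. Because $R\le M$, the example built from the upper part of an envelope obeys every moment or Orlicz bound that $M$ obeys. This reduces the minimization over an envelope class to a problem about one scalar random variable.

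\begin{remark}[Method and related ideas]
Zero correlation does not control the joint large deviations of two coordinates, so the second moment method is not directly available. We instead plant a bias in a random coordinate, using a density that is linear in that coordinate given the envelope. As long as the planted coordinate cannot be identified, the biased sample can be coupled closely to an unbiased one.

The ingredients have precedents. The planted densities are Riesz products. \citet{NWZ} study the identification threshold for nearly orthogonal signals in Gaussian noise, and \citet{Zadik} uses a planted model to bound Gaussian suprema from below. Our posterior estimate follows the strong converse of \citet{Arimoto}, and our sequential coupling is of the type used by \citet{Marton}. Revealing observations in random order is a device from the area theorem for erasure channels \citep{AKB}.
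\end{remark}

\section{Classes with a finite envelope moment}\label{sec:moment}
Let $q>2$ and $0<\sigma\le B$. Define
\begin{equation*}
\El_q=\inf\Big\{\Eb\topk{\bar X}:\ P^n\in\Qc_{n,p}(\sigma,d),\ \frac1n\sum_{i=1}^n\Eb\norm{X_i}_\infty^q\le B^q\Big\},
\end{equation*}
and let $\El_q^*$ be the same infimum over iid laws. The corresponding scalar problem is
\begin{equation*}
\Vc_q=\inf\{\Vc(R,x):\ R\ge0,\ \Eb R^2=\sigma^2,\ \Eb R^q\le B^q\}.
\end{equation*}
For $q=2$ all three infima would vanish, as one sees from $R_b$ with $b\to\infty$.

\begin{theorem}\label{thm:moment}
For all $n\ge1$, $q>2$ and $0<\sigma\le B$, if $L\ge L_0\vee4^{(q-1)/(q-2)}$, then
\begin{equation*}
(1-3\eps_L)\sqrt k\,\Vc_q\le\El_q\le\El_q^*\le(1+1/L)\sqrt k\,\Vc_q .
\end{equation*}
\end{theorem}

To evaluate $\Vc_q$, set
\begin{equation*}
\tau=\Big(\frac{B^q}{\sigma^2}\Big)^{1/(q-2)},\qquad
\Lambda=\frac{B^2}{\sigma^2}\,x^{1-2/q},\qquad
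y=\frac{\tau^2x}{\sigma^2}=\Lambda^{q/(q-2)}.
\end{equation*}
Thus $\Lambda$ is the parameter $\Lambda_q(k\vee d)$ of \citet{Chang}. Let $f(z)=z^{-2}\log\cosh z$, and let $F_q$ be the largest convex minorant of $s\mapsto f(s^{1/(q-2)})$ on $(0,\infty)$.

\begin{proposition}\label{prop:scalar}
For all $q>2$ and $A>1$,
\begin{equation}\label{eq:sandwich}
(1-A^{2-q})\frac{\sigma^2}{A\tau}\,\Theta(A^2y)\le\Vc_q\le\frac{\sigma^2}{\tau}\,\Theta(y).
\end{equation}
\begin{enumerate}[label=(\roman*)]
\item If $q\ge4$, the upper bound in \eqref{eq:sandwich} is an equality.
\item If $2<q<4$ and $\sigma<B$ are fixed, the upper bound is strict for all sufficiently small $x$.
\item For every $q>2$,
\begin{equation*}
\frac{\tau}{\sigma^2}\Vc_q\ge\inf_{z>0}\Big\{\frac yz+zF_q(z^{q-2})\Big\},
\end{equation*}
with equality in the limit $x\to0$ when $q$ and $y$ are held fixed.
\end{enumerate}
\end{proposition}

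Theorem~\ref{thm:moment} and part (i) give \eqref{eq:headline}. The next corollary records the order of magnitude for all $L$, and the exact range in which the Gaussian value is a valid asymptotic lower bound.

\begin{corollary}\label{cor:order}
Fix $q>2$. For all $n\ge1$, $k,d\in[p]$ and $0<\sigma\le B$, with constants depending only on $q$,
\begin{equation}\label{eq:order}
\El_q\asymp_q\El_q^*\asymp_q\sqrt k\min\Big\{\sigma\sqrt x,\frac{\sigma^2}\tau\Big\}.
\end{equation}
Along any sequence with $L\to\infty$, one has $\El_q/(\sigma\sqrt{2kx})\to1$ if and only if $\Lambda\to0$.
\end{corollary}

\begin{remark}[Comparison with Corollary 2.5 of \citet{Chang}]
Let $d\le k$. When $\Lambda\le e$, that corollary bounds $\Eb\topk{\bar X}$ by a multiple of $\sigma\sqrt{kx}$. By \eqref{eq:order}, every law in our class attains this order, so the bound cannot be improved for any of them. When $\Lambda>e$ and $x\le\log\Lambda$, the bound is a multiple of $\sqrt kB(x/\log\Lambda)^{1-1/q}$. The largest possible improvement is then a factor of order
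\begin{equation*}
\Lambda^{(q-1)/(q-2)}\big/(\log\Lambda)^{1-1/q}.
\end{equation*}
\end{remark}

\begin{remark}[Comparison with Bernoulli minoration]
Suppose that $v_1,\ldots,v_N\in\Real^n$ have entries bounded by $b$ and mutual distances at least $a$. The minoration of \citet{Talagrand} states that $\Eb\max_j\langle\xi,v_j\rangle\ge c\min\{a\sqrt{\log N},a^2/b\}$. With $a^2\asymp n\sigma^2$ and $b=\tau$, this already has the shape of \eqref{eq:order}. Our contribution is the exact value, including the transition between the two terms.

For example, let $\varphi_1,\ldots,\varphi_p$ be any centered orthonormal system bounded by $B$, and let $Z_1,\ldots,Z_n$ be an iid sample from the underlying probability measure. Taking $k=d=1$ and letting $q\to\infty$ in Theorem~\ref{thm:moment} gives, for $L=\log(2p)\ge L_0$,
\begin{equation*}
\Eb\max_{j\le p}\Big|\frac1n\sum_{i=1}^n\varphi_j(Z_i)\Big|\ge\frac{1-3\eps_L}{B}\,\Theta\Big(\frac{B^2\log(2p)}n\Big).
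\end{equation*}
Proposition~\ref{prop:example} shows that this is asymptotically sharp. For $B=1$ the functions are pairwise independent signs, and the leading term is the Gilbert--Varshamov value familiar from random linear codes \citep{BF}. For $B>1$, orthogonality no longer implies pairwise independence.
\end{remark}

\section{Envelope and marginal sub-Weibull classes}\label{sec:weibull}
For $\alpha>0$, write $\norm{W}_{\psi_\alpha}\le K$ when $\Eb\exp\{(|W|/K)^\alpha\}\le2$. Let $\El^\infty_{\psi_\alpha}$ and $\El^{\rm m}_{\psi_\alpha}$ be the infima of $\Eb\topk{\bar X}$ over $\Qc_{n,p}(\sigma,d)$ under the respective constraints
\begin{equation*}
\max_i\big\Vert\norm{X_i}_\infty\big\Vert_{\psi_\alpha}\le K
\qquad\text{and}\qquad
\max_{i,j}\norm{X_i(j)}_{\psi_\alpha}\le K .
\end{equation*}
These are the two sub-Weibull conditions of \citet{Chang}. Put
\begin{equation*}
\Vc_{\psi_\alpha}=\inf\{\Vc(R,x):\ R\ge0,\ \Eb R^2=\sigma^2,\ \norm R_{\psi_\alpha}\le K\}.
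\end{equation*}
We consider only pairs $(\sigma,K)$ for which such an $R$ exists.

\begin{theorem}\label{thm:weibull}
Fix $\alpha>0$, and let $n,p,k,d,\sigma,K$ vary in any way such that $L\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item One has $\El^\infty_{\psi_\alpha}=(1+o(1))\sqrt k\,\Vc_{\psi_\alpha}$.
\item If also $K/\sigma\to\infty$, then both $\El^\infty_{\psi_\alpha}$ and $\El^{\rm m}_{\psi_\alpha}$ equal
\begin{equation*}
(1+o(1))\sqrt k\,\frac{\sigma^2}{\tau_\alpha}\,\Theta\Big(\frac{\tau_\alpha^2x}{\sigma^2}\Big),
\qquad\tau_\alpha=K\{2\log(K/\sigma)\}^{1/\alpha}.
\end{equation*}
\end{enumerate}
The same statements hold for the infima over iid laws.
\end{theorem}

We do not determine the exact constant for the marginal class when $K/\sigma$ stays bounded.

\appendix
\section{Proofs}
The sharp lower bounds all rest on Lemma~\ref{lem:tilt}, which is proved in Appendix~\ref{app:lemmas} without using this appendix.

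\subsection{Proofs for Section~\ref{sec:general}}
Define
\begin{equation*}
G_R(\lambda)=\Eb[R\tanh(\lambda R)],\qquad H_R(\lambda)=\Eb I(\tanh(\lambda R)).
\end{equation*}
The function $H_R$ is continuous and nondecreasing, with $H_R(0)=0$. The identity $I(\tanh z)=z\tanh z-\log\cosh z$ gives
\begin{equation}\label{eq:dual}
\Vc(R,x)\le G_R(\lambda)+\frac{x-H_R(\lambda)}\lambda\qquad(\lambda>0).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We apply Proposition~\ref{prop:key} below. Put $\lambda_0=L^3/(\sigma\sqrt n)$. If $H_R(\lambda_0)>x$, choose $\lambda<\lambda_0$ with $H_R(\lambda)=x$. Otherwise take $\lambda=\lambda_0$. In both cases \eqref{eq:dual} gives $G_R(\lambda)\ge\Vc(R,x)-x/\lambda_0$. The total additive error is at most
\begin{equation*}
\frac x{\lambda_0}+L^{-9}\lambda_0\sigma^2=(L^{-2}+L^{-6})\frac\sigma{\sqrt n}\le\frac{\sigma}{L\sqrt n}.\qedhere
\end{equation*}
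\end{proof}

\begin{proposition}\label{prop:key}
In the setting of Theorem~\ref{thm:main}, suppose that $\lambda>0$ satisfies $H_R(\lambda)\le x$ and $n\lambda^2\sigma^2\le L^6$. Then
\begin{equation*}
\Eb\topk{\bar X}\ge\sqrt k\,\{(1-2\eps_L)G_R(\lambda)-L^{-9}\lambda\sigma^2\}.
\end{equation*}
\end{proposition}

\begin{proof}
Write $\eps=\eps_L$, $M_i=\norm{X_i}_\infty$ and $t=\inf_{u<\eta}m(u)$. Then $R\in\{0\}\cup[t,\infty)$, and the laws of $R$ and $M$ agree on $(t,\infty)$. Let $g(r)=\tanh(\lambda r)/r$, with $g(0)=\lambda$. This function is nonincreasing, and $rg(r)\le1$. Define the measures
\begin{equation*}
\omega(E)=\Eb[R^2;R\in E],\qquad
\omega_j(E)=\frac1n\sum_i\Eb[X_i(j)^2;M_i\in E,\ M_i>t].
\end{equation*}
Since $|X_i(j)|\le M_i$, the difference $\omega-\omega_j$ is a nonnegative measure on $[t,\infty)$. Its mass is $w_j=n^{-1}\sum_i\Eb[X_i(j)^2;M_i\le t]$. Put $c_j=w_j^{-1}\int g\,d(\omega-\omega_j)$, with $c_j=0$ if $w_j=0$. Then $0\le c_j\le g(t)$. Define
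\begin{equation*}
h_{ij}=X_i(j)\big[g(M_i)\one\{M_i>t\}+c_j\one\{M_i\le t\}\big],
\end{equation*}
so that $|h_{ij}|\le1\wedge\lambda M_i$. We check conditions (a)--(d) of Lemma~\ref{lem:tilt} with $G=G_R(\lambda)$ and $\zeta=0$.

\emph{Condition (a).} By the definition of $c_j$,
\begin{equation*}
\frac1n\sum_i\Eb h_{ij}X_i(j)=\int g\,d\omega_j+c_jw_j=\int g\,d\omega=G_R(\lambda).
\end{equation*}

\emph{Condition (b).} By \eqref{eq:I}, $I$ is convex and $I(z)/z^2$ increases with $|z|$. Hence the events $\{M_i>t\}$ contribute at most $\int r^{-2}I(rg(r))\,\omega_j(dr)$ to $n^{-1}\sum_i\Eb I(h_{ij})$. The complementary events contribute nothing if $w_j=0$. If $w_j>0$, then $t>0$, and by Jensen's inequality they contribute at most
\begin{equation*}
w_j\frac{I(tc_j)}{t^2}\le\int\frac{I(tg(r))}{t^2}\,(\omega-\omega_j)(dr)\le\int\frac{I(rg(r))}{r^2}\,(\omega-\omega_j)(dr).
\end{equation*}
The total is at most $\int r^{-2}I(rg(r))\,\omega(dr)=H_R(\lambda)\le L/n$.

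\emph{Condition (c).} For every vector $\mu$,
\begin{equation*}
\Big(\sum_j\mu_jh_{ij}\Big)^2\le\lambda^2\Big(\sum_j\mu_jX_i(j)\Big)^2+\Big(\sum_j\mu_jc_jX_i(j)\Big)^2.
\end{equation*}
Since $c_j\le\lambda$, the condition follows by applying \eqref{eq:quadratic} to both terms.

\emph{Condition (d).} Let $s=\max\{t,\eps/(2\lambda)\}$, $U_i=g(M_i)\one\{M_i>s\}$ and $U_i'=\lambda\one\{M_i>s\}$. If $s=t$, the centering of $X_i$ gives
\begin{equation*}
\Eb h_{ij}=\Eb U_iX_i(j)-(c_j/\lambda)\,\Eb U_i'X_i(j).
\end{equation*}
If $s>t$, then $|h_{ij}|\le\eps/2$ on $\{M_i\le s\}$, and $h_{ij}=U_iX_i(j)$ elsewhere. In either case,
\begin{equation}\label{eq:means}
|\Eb h_{ij}|\le\eps/2+|\Eb U_iX_i(j)|+|\Eb U_i'X_i(j)|.
\end{equation}
For $v=\Eb U_iX_i$, Cauchy--Schwarz gives $\norm v_2^2=\Eb U_i\langle v,X_i\rangle\le(\Eb U_i^2)^{1/2}(nv^\top\Sigma v)^{1/2}$. The operator norm of $\Sigma$ is at most $\sigma^2\sqrt{dp}$, so
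\begin{equation*}
\norm{\Eb U_iX_i}_2^2\le n\lambda^2\sigma^2\sqrt{dp}\;\Pb(M_i>s).
\end{equation*}
The same bound holds for $U_i'$. Moreover, $\sum_i\Pb(M_i>s)=n\Pb(R>s)\le4n\lambda^2\sigma^2/\eps^2$. Therefore
\begin{equation*}
\sum_i\big(\norm{\Eb U_iX_i}_2^2+\norm{\Eb U_i'X_i}_2^2\big)\le8L^{12}\eps^{-2}\sqrt{dp}.
\end{equation*}
Discard each $j$ for which one of the last two terms in \eqref{eq:means} exceeds $\eps/4$ for some $i$. At most $128L^{12}\eps^{-4}\sqrt{dp}$ indices are discarded. Since $d/p\le2e^{-L}$, this is at most $p/4$ for $L\ge L_0$. Condition (d) holds on the set $\Jc$ of remaining indices.

Lemma~\ref{lem:tilt} now proves the claim, because $4L^{-10}\sqrt{\log(1/\eps_L)}\le L^{-9}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
Suppose first that $d\le k$. Let $X_i(j)=R_i\xi_{ij}$, where the $R_i$ are copies of $R$, the $\xi_{ij}$ are Rademacher signs, and all these variables are independent. Then $\Sigma$ is $\sigma^2$ times the identity. Put $S=\sum_iX_i$. Convexity of $u\mapsto\cosh(\lambda\sqrt u)$ gives
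\begin{equation*}
\exp\big(\lambda\topk S/\sqrt k\big)\le2\cosh\big(\lambda\topk S/\sqrt k\big)\le\frac2k\sum_{j=1}^p\cosh(\lambda S(j)).
\end{equation*}
Given $R_1,\ldots,R_n$, the right side has mean $(2p/k)\prod_i\cosh(\lambda R_i)$. Apply Jensen's inequality conditionally, and then average over the $R_i$, to obtain
\begin{equation*}
\lambda\,\Eb\topk S/\sqrt k\le\log(2p/k)+n\Eb\log\cosh(\lambda R).
\end{equation*}
Thus $\Eb\topk{\bar X}\le\sqrt k\,\Vc(R,x)$.

If $d>k$, split $[p]$ into $\lceil p/d\rceil$ blocks of size at most $d$, and use one sign for each block. The resulting law lies in $\Qc_{n,p}(\sigma,d)$. Use $\topk{\bar X}\le\sqrt k\norm{\bar X}_\infty$ and the preceding bound for the maximum of $\lceil p/d\rceil$ coordinates. The claim follows because $\log(2\lceil p/d\rceil)\le L+1$ and $\Vc(R,cx)\le c\Vc(R,x)$ for $c\ge1$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:moment}}
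For $R$ feasible in the definition of $\Vc_q$, let $\nu(E)=\sigma^{-2}\Eb[R^2;R/\tau\in E]$. This is a probability measure on $(0,\infty)$, and $\int u^{q-2}\nu(du)\le1$. Substituting $\lambda=z/\tau$ gives
\begin{equation}\label{eq:sizebias}
\Vc(R,x)=\frac{\sigma^2}\tau\inf_{z>0}\Big\{\frac yz+z\int f(zu)\,\nu(du)\Big\}.
\end{equation}
The product formula $\cosh z=\prod_{r\ge1}(1+z^2/a_r^2)$, where $a_r=(r-1/2)\pi$, yields
\begin{equation*}
f(z)=\sum_{r\ge1}\int_0^1\frac{ds}{a_r^2+sz^2}.
\end{equation*}
Hence $f$ is a decreasing convex function of $z^2$.

\begin{proof}[Proof of Proposition~\ref{prop:scalar}]
Since $\tau\ge\sigma$ and $\Eb R_\tau^q=B^q$, the upper bound in \eqref{eq:sandwich} follows from \eqref{eq:twopoint}. Markov's inequality gives $\nu((0,A])\ge1-A^{2-q}$, so $\int f(zu)\nu(du)\ge(1-A^{2-q})f(Az)$. The lower bound now follows from \eqref{eq:sizebias} and \eqref{eq:theta}.

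(i) If $q\ge4$, then $\int u^2\nu(du)\le1$. Jensen's inequality in the variable $u^2$ gives $\int f(zu)\nu(du)\ge f(z)$. Apply \eqref{eq:sizebias} and \eqref{eq:theta}.

(ii) For large $b$, let $R=b$ with probability $(B^q-\sigma^q)b^{-q}$. Otherwise let $R$ equal the constant in $[0,\sigma]$ that makes $\Eb R^2=\sigma^2$. This variable is feasible. Since $q<4$, we can fix $b$ so that $\Eb R^4>\Eb R_\tau^4$. Both variables are bounded, and $\log\cosh z=z^2/2-z^4/12+O(z^6)$. Hence $\Eb\log\cosh(\lambda R)<\Eb\log\cosh(\lambda R_\tau)$ for all small $\lambda>0$. For small $x$, the infimum defining $\Vc(R_\tau,x)$ is attained at $\lambda=\tau^{-1}\operatorname{artanh}\Theta(y)$, which tends to zero with $x$. Thus $\Vc(R,x)<\Vc(R_\tau,x)$ for all small $x$.

(iii) The function $F_q$ is convex and bounded on $(0,\infty)$, so it is nonincreasing. Jensen's inequality gives $\int f(zu)\nu(du)\ge F_q(z^{q-2})$, which proves the inequality. Conversely, for fixed $z$, the value $F_q(z^{q-2})$ is the infimum of $\int f(zu)\nu(du)$ over probability measures $\nu$ on $(0,\infty)$ that have at most two support points and satisfy $\int u^{q-2}\nu(du)=1$. Fix such a $\nu$. Give $R$ the value $\tau u$ with probability $\nu(\{u\})\sigma^2/(\tau u)^2$, and put the remaining mass at zero. Since $\sigma^2/\tau^2=x/y\to0$, this is eventually a feasible law. Now use \eqref{eq:sizebias} and optimize over $\nu$ and $z$.
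\end{proof}

In the next two proofs, $A=2^{1/(q-2)}$. By \eqref{eq:sandwich} and \eqref{eq:theta},
\begin{equation}\label{eq:Vorder}
\frac12\min\Big\{\sigma\sqrt x,\frac{\sigma^2}{A\tau}\Big\}\le\Vc_q\le\min\Big\{\sigma\sqrt{2x},\frac{\sigma^2}\tau\Big\}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:moment}]
The upper bound follows from Proposition~\ref{prop:example}. For the lower bound, fix an admissible $P^n$. The upper part $R$ of its envelope is feasible for $\Vc_q$. The assumption on $L$ implies $2A\le\sqrt L$ and $L\ge(q-1)/(q-2)$.

If $n\sigma^2\ge\tau^2$, then \eqref{eq:Vorder} gives $\sigma/(L\sqrt n)\le2A\Vc_q/L\le\eps_L\Vc_q$. Theorem~\ref{thm:main} completes this case.

If $n\sigma^2<\tau^2$, then \eqref{eq:Vorder} gives $\sigma^2/(2A\tau)\le\Vc_q\le\sigma^2/\tau$. Put $\lambda_0=L^2/\tau$, so that $n\lambda_0^2\sigma^2\le L^4$. If $H_R(\lambda_0)>x$, choose $\lambda<\lambda_0$ with $H_R(\lambda)=x$. Then $G_R(\lambda)\ge\Vc_q$ by \eqref{eq:dual}. Otherwise take $\lambda=\lambda_0$. For every $u>0$,
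\begin{equation*}
\frac{\tanh(L^2u)}u\ge\tanh(L)\min\Big\{\frac1u,L\Big\}\ge\tanh(L)\Big(1-\frac{u^{q-2}-1}{q-2}\Big).
\end{equation*}
The second inequality uses the tangent line of $s\mapsto s^{-1/(q-2)}$ at $s=1$, together with $L\ge(q-1)/(q-2)$. Integrating against $\nu$ gives $G_R(\lambda_0)\ge\tanh(L)\sigma^2/\tau$.

For either choice of $\lambda$, we have $G_R(\lambda)\ge\tanh(L)\Vc_q$. Proposition~\ref{prop:key} yields
\begin{equation*}
\Eb\topk{\bar X}\ge\sqrt k\,\{(1-2\eps_L)\tanh(L)-2AL^{-7}\}\Vc_q\ge(1-3\eps_L)\sqrt k\,\Vc_q.\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:order}]
In view of Proposition~\ref{prop:example}, Theorem~\ref{thm:moment} and \eqref{eq:Vorder}, only the lower bound in \eqref{eq:order} for $L$ bounded in terms of $q$ remains. Fix $j$ and put $Q=\sum_iX_i(j)^2\one\{\norm{X_i}_\infty\le A\tau\}$. The moment bound gives $n\sigma^2/2\le\Eb Q\le n\sigma^2$. Independence gives $\Eb Q^2\le(\Eb Q)^2+A^2\tau^2\Eb Q$. By symmetrization, Khintchine's inequality and H\"older's inequality,
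\begin{equation*}
\Eb\Big|\sum_iX_i(j)\Big|\ge c\,\Eb\sqrt Q\ge c\,\frac{(\Eb Q)^{3/2}}{(\Eb Q^2)^{1/2}}\ge c_q\min\Big\{\sigma\sqrt n,\frac{n\sigma^2}\tau\Big\}.
\end{equation*}
The inequality $\topk v\ge k^{-1/2}\sum_{j\le k}|v(j)|$ now proves \eqref{eq:order}.

For the last assertion, let $\Phi(y)=\Theta(y)/\sqrt{2y}$. By \eqref{eq:I}, $\Phi$ is strictly decreasing and $\Phi(0+)=1$. Inequality \eqref{eq:sandwich} says that, for every $A'>1$,
\begin{equation*}
(1-(A')^{2-q})\,\Phi((A')^2y)\le\frac{\Vc_q}{\sigma\sqrt{2x}}\le\Phi(y).
\end{equation*}
The middle term therefore tends to one exactly when $y\to0$. Apply Theorem~\ref{thm:moment}.
\end{proof}

\subsection{Proofs for Section~\ref{sec:weibull}}
\begin{proof}[Proof of Theorem~\ref{thm:weibull}]
We begin with (ii). Put $\kappa=K^2/\sigma^2$, so that $\tau_\alpha=K(\log\kappa)^{1/\alpha}$. For $\kappa\ge e$ we have $\tau_\alpha\ge K\ge\sigma$ and
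\begin{equation*}
\Eb\exp\{(R_{\tau_\alpha}/K)^\alpha\}\le1+\kappa\sigma^2/\tau_\alpha^2\le2.
\end{equation*}
Proposition~\ref{prop:example} and \eqref{eq:twopoint} give the upper bound, with an iid law in the envelope class.

It suffices to prove the lower bound for the marginal class, which is the larger one. Fix $\eps\in(0,1/4]$ and put $b=(1+\eps)\tau_\alpha$. The function $u^2e^{-u^\alpha}$ is eventually decreasing. Hence, for large $\kappa$ and every admissible law,
\begin{equation*}
\max_{i,j}\Eb[X_i(j)^2;|X_i(j)|>b]\le\zeta\sigma^2,\qquad
\zeta:=2(b/K)^2\kappa^{1-(1+\eps)^\alpha}\longrightarrow0.
\end{equation*}
Let $\theta=\Theta(b^2x/\sigma^2)$, $\lambda=\theta/b$ and $h_{ij}=\lambda X_i(j)\one\{|X_i(j)|\le b\}$. We apply Lemma~\ref{lem:tilt} with $\Jc=[p]$.

Condition (a) holds with $G=(1-\zeta)\lambda\sigma^2$. Condition (b) holds because $\sum_i\Eb I(h_{ij})\le n\sigma^2I(\theta)/b^2\le L$. For $\norm\mu_1\le1$, the triangle inequality in $L_2$ gives
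\begin{equation*}
\sum_i\Eb\Big(\sum_j\mu_jh_{ij}\Big)^2\le2n\lambda^2(\mu^\top\Sigma\mu+\zeta\sigma^2),
\end{equation*}
so (c) follows from \eqref{eq:quadratic}. Finally, the centering of $X_i$ gives $|\Eb h_{ij}|\le\zeta\sigma^2/b^2$, which is eventually at most $\eps$. This is (d). The lemma yields
\begin{equation*}
\Eb\topk{\bar X}\ge(1-2\eps-o(1))\sqrt k\,\lambda\sigma^2
\ge\frac{1-2\eps-o(1)}{1+\eps}\sqrt k\,\frac{\sigma^2}{\tau_\alpha}\,\Theta\Big(\frac{\tau_\alpha^2x}{\sigma^2}\Big),
\end{equation*}
uniformly over the class. Letting $\eps\downarrow0$ proves (ii).

The upper bound in (i) follows from Proposition~\ref{prop:example}. For the lower bound, we may pass to a subsequence on which $K/\sigma$ either diverges or stays bounded. In the first case, use (ii) and $\Vc_{\psi_\alpha}\le\Vc(R_{\tau_\alpha},x)$. In the second case, every feasible $R$ satisfies $\Eb R^4\le C\sigma^4$ for a constant $C$ that is fixed along the subsequence. Then \eqref{eq:Vorder} with $q=4$ gives $\Vc_{\psi_\alpha}\ge c\sigma/\sqrt n$, so the additive error in Theorem~\ref{thm:main} is $o(\Vc_{\psi_\alpha})$. The upper part of an admissible envelope is feasible for $\Vc_{\psi_\alpha}$, and (i) follows.
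\end{proof}

\section{Auxiliary Lemmas}\label{app:lemmas}
Let $\phi(z)=(1+z)\log(1+z)-z$ for $z\ge-1$. This function is convex and nonnegative, with $\phi(0)=0$, and $I(z)=\{\phi(z)+\phi(-z)\}/2$. For $0<a<1$ and $|z|\le1$,
\begin{equation}\label{eq:renyi}
(1+z)^{1+a}-1-(1+a)z\le a(1+a)^2\phi(z).
\end{equation}
Indeed, both sides and their first derivatives vanish at zero, and the second derivatives are ordered because $(1+z)^a\le2^a\le1+a$.

\begin{lemma}[Planting and coupling]\label{lem:coupling}
Let $X_i\sim P_i$ be independent centered vectors in $\Real^p$. Let $D\subseteq[p]$ have $N$ elements, with $\sum_i\Eb X_i(j)^2\le n\sigma^2$ for $j\in D$. For $i\in[n]$ and $j\in D$, let $h_{ij}:\Real^p\to[-1,1]$ be measurable, with
\begin{equation*}
\int h_{ij}\,dP_i=0,\qquad\sum_i\int\phi(h_{ij})\,dP_i\le H.
\end{equation*}
Put $\Gamma_i(\mu)=\int(\sum_j\mu_jh_{ij})^2dP_i$. Suppose that $\sum_i\Gamma_i(\mu)\le\gamma_0+\gamma_1\norm\mu_2^2$ for every probability vector $\mu$ on $D$, where $\gamma_0,\gamma_1\ge0$. For $a,\eps\in(0,1)$, set
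\begin{equation*}
\delta=\exp\Big[-\frac a{1+a}\{\log N-(1+a)^2H\}\Big].
\end{equation*}
Then
\begin{align*}
\Eb\max_{j\in D}\Big|\sum_iX_i(j)\Big|\ge{}&(1-\eps)\min_{j\in D}\Big|\sum_i\Eb h_{ij}(X_i)X_i(j)\Big|\\
&-2\sqrt{n\sigma^2(\gamma_0+\gamma_1\delta)\log(1/\eps)}.
\end{align*}
\end{lemma}

\begin{proof}
After changing the signs of some coordinates, we may assume that $\sum_i\Eb h_{ij}(X_i)X_i(j)\ge0$ for each $j\in D$.

\emph{Step 1: the planted sample.} Let $J$ be uniform on $D$. Given $J=j$, let $Z_1,\ldots,Z_n$ be independent, where $Z_i$ has density $1+h_{ij}$ with respect to $P_i$. For $\Ac\subseteq[n]$, let $\mu^\Ac$ be the conditional law of $J$ given $(Z_i)_{i\in\Ac}$.

Put $W_j=\prod_{i\in\Ac}(1+h_{ij}(X_i))$. By \eqref{eq:renyi} and independence, $\Eb W_j^{1+a}\le\exp\{a(1+a)^2H\}$. Bayes' formula, with $0/0=0$, now gives
\begin{equation}\label{eq:posterior}
\Eb\norm{\mu^\Ac}_2^2=\Eb\frac{\sum_jW_j^2}{N\sum_jW_j}\le\frac{\Eb\max_jW_j}N\le\frac1N\Big(\sum_j\Eb W_j^{1+a}\Big)^{1/(1+a)}\le\delta .
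\end{equation}

\emph{Step 2: the coupling.} Let $T_1,\ldots,T_n$ be iid uniform on $(0,1)$ and independent of $(J,Z)$. Put $\Ac(t)=\{i:T_i<t\}$. We construct $Y_1,\ldots,Y_n$ in increasing order of the $T_i$. Define
\begin{equation*}
\bar h_i=\sum_j\mu_j^{\Ac(T_i)}h_{ij},\qquad\beta_i=\int\bar h_i^+\,dP_i=\int\bar h_i^-\,dP_i.
\end{equation*}
If $T_i>1-\eps$, draw $Y_i$ from $P_i$. If $T_i\le1-\eps$, set $Y_i=Z_i$ with probability $1/(1+\bar h_i^+(Z_i))$. Otherwise reject $Z_i$, and draw $Y_i$ with density $\bar h_i^-/\beta_i$ with respect to $P_i$. Rejection has probability zero when $\beta_i=0$. Each decision and draw uses fresh independent randomness.

Let $\Fc_i$ be generated by all the times, together with the $Z_l$ and the auxiliary randomness for $l\in\Ac(T_i)$. Given $\Fc_i$, the index $J$ has law $\mu^{\Ac(T_i)}$, so $Z_i$ has density $1+\bar h_i$. On $\{T_i\le1-\eps\}$, the conditional density of $Y_i$ is therefore
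\begin{equation*}
\min\{1,1+\bar h_i\}+\bar h_i^-=1.
\end{equation*}
Thus $Y_i$ has conditional law $P_i$ in all cases. The previously constructed $Y_l$ are determined by $\Fc_i$, and hence $(Y_1,\ldots,Y_n)\sim P_1\otimes\cdots\otimes P_n$.

When $T_i>1-\eps$, the vector $Y_i$ is centered and independent of $J$. Consequently,
\begin{equation}\label{eq:gain}
\Eb\max_{j\in D}\Big|\sum_iX_i(j)\Big|\ge\Eb\sum_iY_i(J)\ge\frac{1-\eps}N\sum_{j\in D}\sum_i\Eb h_{ij}(X_i)X_i(j)-\Delta,
\end{equation}
where $\Delta=\sum_i\Eb[\,|Z_i(J)-Y_i(J)|;\,T_i\le1-\eps]$.

\emph{Step 3: the cost of rejection.} Condition on $\Fc_i$ and $J=j$, with $T_i\le1-\eps$. On the rejection event, $Z_i$ has sub-probability density
\begin{equation*}
(1+h_{ij})\,\bar h_i^+/(1+\bar h_i^+)\le2\bar h_i^+.
\end{equation*}
Rejection thus has probability at most $2\beta_i$. On that event, $Y_i$ has sub-probability density at most $2\bar h_i^-$. The conditional mean of $|Z_i(j)-Y_i(j)|$ is therefore at most
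\begin{equation*}
2\int|\bar h_i(z)|\,|z(j)|\,P_i(dz)\le2\big\{\Gamma_i(\mu^{\Ac(T_i)})\,\Eb X_i(j)^2\big\}^{1/2}.
\end{equation*}
By Cauchy--Schwarz, $\Delta\le2\sqrt{n\sigma^2\chi}$, where $\chi=\sum_i\Eb[\Gamma_i(\mu^{\Ac(T_i)});T_i\le1-\eps]$.

The law of $\Ac(T_i)$ given $T_i=t$ equals the law of $\Ac(t)$ given $T_i\ge t$. Since the times are independent of $Z$,
\begin{equation*}
\Eb[\Gamma_i(\mu^{\Ac(T_i)})\mid T_i=t]=\Eb[\Gamma_i(\mu^{\Ac(t)})\mid T_i\ge t]\le\frac{\Eb\Gamma_i(\mu^{\Ac(t)})}{1-t}.
\end{equation*}
Sum over $i$, apply \eqref{eq:posterior} conditionally on $\Ac(t)$, and integrate over $t\le1-\eps$. This gives $\chi\le(\gamma_0+\gamma_1\delta)\log(1/\eps)$. Substitution in \eqref{eq:gain} proves the lemma.
\end{proof}

For $L\ge L_0$ and $P^n\in\Qc_{n,p}(\sigma,d)$, put $\rho=L^{-20}$. Call $D\subseteq[p]$ \emph{incoherent} if $|\Sigma_{jl}|\le\rho\sigma^2$ for all distinct $j,l\in D$. Every vector $v$ supported on an incoherent set satisfies
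\begin{equation}\label{eq:quadratic}
v^\top\Sigma v\le\sigma^2(\norm v_2^2+\rho\norm v_1^2).
\end{equation}

\begin{lemma}\label{lem:tilt}
Let $L\ge L_0$, $P^n\in\Qc_{n,p}(\sigma,d)$, $\eps\in[\eps_L,1/4]$ and $G,\lambda,\zeta\ge0$. Let $\Jc\subseteq[p]$ have at least $3p/4$ elements. Suppose that the variables $h_{ij}=h_{ij}(X_i)\in[-1,1]$ satisfy:
\begin{enumerate}[label=(\alph*)]
\item $\sum_i\Eb h_{ij}X_i(j)\ge nG$ for $j\in\Jc$;
\item $\sum_i\Eb I(h_{ij})\le L$ for $j\in\Jc$;
\item $\sum_i\Eb(\sum_j\mu_jh_{ij})^2\le2n\lambda^2\sigma^2(\norm\mu_2^2+\rho+\zeta)$ whenever $\norm\mu_1\le1$ and $\mu$ is supported on an incoherent subset of $\Jc$;
\item $|\Eb h_{ij}|\le\eps$ for $i\in[n]$ and $j\in\Jc$.
\end{enumerate}
Then
\begin{equation*}
\Eb\topk{\bar X}\ge\sqrt k\,\Big\{(1-2\eps)G-4\lambda\sigma^2\sqrt{(\rho+\zeta)\log(1/\eps)}\Big\}.
\end{equation*}
\end{lemma}

\begin{proof}
\emph{Step 1: grouping the coordinates.} By Markov's inequality, at least $3p/4$ indices satisfy $\sum_l\Sigma_{jl}^2\le4d\sigma^4$. At least $p/2$ of them lie in $\Jc$, and we use only these. For each such $j$, at most $4d/\rho^2$ indices $l$, including $j$ itself, have $|\Sigma_{jl}|>\rho\sigma^2$. Put
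\begin{equation*}
N=\Big\lfloor\frac{p\rho^2}{16(k\vee d)}\Big\rfloor=\Big\lfloor\frac{e^LL^{-40}}{32}\Big\rfloor,
\end{equation*}
so that $\log N\ge L-41\log L$ for $L\ge L_0$. While at least $p/4$ indices remain, greedy selection finds an incoherent set of size $N$ among them. Since $kN\le p/16$, we obtain disjoint incoherent sets $D_1,\ldots,D_k\subseteq\Jc$ of size $N$. They satisfy
\begin{equation}\label{eq:groups}
\topk{\bar X}\ge\frac1{\sqrt k}\sum_{r=1}^k\max_{j\in D_r}|\bar X(j)|.
\end{equation}

\emph{Step 2: signs and centering.} By (b), for each $j\in\Jc$ there is $s_j\in\{-1,1\}$ with $\sum_i\Eb\phi(s_jh_{ij})\le L$. Define
\begin{equation*}
\tilde h_{ij}=s_j(h_{ij}-\Eb h_{ij})/(1+\eps).
\end{equation*}
These variables are centered, and they are bounded by one because of (d). Write $h=s_jh_{ij}$ and $b=\Eb h$. Convexity of $\phi$, followed by a direct calculation, gives
\begin{equation*}
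\Eb\phi(\tilde h_{ij})\le\frac{1+b}{1+\eps}\,\Eb\phi\Big(\frac{h-b}{1+b}\Big)=\frac{\Eb\phi(h)-\phi(b)}{1+\eps}\le\frac{\Eb\phi(h)}{1+\eps}.
\end{equation*}
Since $X_i$ is centered, (a) gives $|\sum_i\Eb\tilde h_{ij}X_i(j)|\ge nG/(1+\eps)$. Centering does not increase second moments, so (c) also holds for the $\tilde h_{ij}$.

\emph{Step 3: conclusion.} Apply Lemma~\ref{lem:coupling} to the $\tilde h_{ij}$ on each $D_r$, with
\begin{equation*}
H=\frac L{1+\eps},\qquad a=\frac\eps4,\qquad\gamma_1=2n\lambda^2\sigma^2,\qquad\gamma_0=\gamma_1(\rho+\zeta).
\end{equation*}
We have $(1+a)^2H\le(1-\eps/4)L$ and $a/(1+a)\ge\eps/5$. Also $41\log L\le\eps L/8$ for $L\ge L_0$. Hence
\begin{equation*}
\delta\le\exp(-\eps^2L/40)\le L^{-20}=\rho .
\end{equation*}
Since $(1-\eps)/(1+\eps)\ge1-2\eps$, it follows that
\begin{equation*}
\Eb\max_{j\in D_r}|\bar X(j)|\ge(1-2\eps)G-4\lambda\sigma^2\sqrt{(\rho+\zeta)\log(1/\eps)}.
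\end{equation*}
Together with \eqref{eq:groups}, this proves the lemma.
\end{proof}

\end{document}
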